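# On infinite depth in one-dimensional MPNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amir et al. (NeurIPS'23) and Bravo, Kozachinskiy and Rojas (2024) showed that a $T$-layer message-passing neural network (MPNN) with one-dimensional features can simulate $T$ rounds of the Weisfeiler–Leman (WL) test. The latter authors also proposed a minimal network, which repeats a single neuron with a single weight $\gamma$.

We ask what this network remembers when it runs forever. For the sigmoid and all but countably many $\gamma>0$, we prove that its features converge on every graph, and that the limit is exactly the stable WL coloring. The sum of the limit features is therefore one real number that determines the WL class of a graph of any size.

The proof also establishes weight sharing at every finite depth, unconditionally, for activations including sigmoid, tanh, arctan, sine and softplus. In contrast, we construct analytic non-polynomial activations for which every shared weight fails.

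## 1 Introduction

Graph neural networks were originally defined through a fixed point: each node repeats the same update until its state settles [SGT+09a]. Implicit networks still work in this way [GCZ+20]. Most theory, however, concerns message-passing networks (MPNNs) with finitely many layers, each having its own weights.

The distinguishing power of MPNNs is bounded by that of the Weisfeiler–Leman (WL) test [XHLJ19, MRF+19]. Morris et al. attained this bound with features whose dimension grows with the graph. Amir et al. [AGA+23] showed that dimension one is enough for any analytic non-polynomial activation $\mathbf a$. Bravo, Kozachinskiy and Rojas [BKR24] gave a short proof based on linear independence over $\mathbb Q$. For unlabeled graphs, they reduced the architecture to the following network $\mathcal M_\gamma$:

$$f^{(0)}(v)=1,\qquad f^{(t+1)}(v)=\mathbf a\Big(\gamma f^{(t)}(v)+\gamma\sum_{u\in N(v)}f^{(t)}(u)\Big).$$

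Its one weight is shared by all layers, so $\mathcal M_\gamma$ is a dynamical system. With the sigmoid, this system always converges.

How much of the WL coloring survives in the limit?

One might expect that little does. Distinct features can have equal limits, and deep networks are known to lose information through over-smoothing [OS20]. The usual proof also breaks down, since it is an induction on layers, while a fixed point is defined in terms of itself.

In fact, sharing the weight is already an obstacle at finite depth. The February 2024 preprint [BKR24] states that one $\gamma$ can serve all layers. Its proof, however, chooses a new $\gamma$ in each layer while holding the earlier features fixed. Kojelis and Lutz [KL26] treat weight sharing as an open question of that work. They resolve it at finite depth for certain rational functions of $e^x$, even with integer weights, but assuming Schanuel's conjecture.

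**Key contributions.**

1. We show that nothing is lost in the limit.

   **Theorem 1.1.** *Let $\mathbf a(x)=e^x/(1+e^x)$. For all but countably many $\gamma>0$, the following holds simultaneously for all graphs. The features of $\mathcal M_\gamma$ converge. Two nodes have the same limit if and only if they have the same WL label in every round. Two graphs have the same sum of limits if and only if the WL test does not distinguish them.*

   The full result, Theorem 3.1, covers node labels and every finite depth. It applies to a class of activations that includes tanh, arctan, sine and softplus. For tanh it gives a sharp transition: below a spectral threshold all features tend to zero, and above it the limit is generically the entire stable coloring.

2. We show that being analytic and non-polynomial is not enough. For one such activation, two 11-node graphs with different degree sequences receive the same output at depth two, for every $\gamma$. For another, the same happens at infinite depth.

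3. We show that a generic shared bias makes weight sharing work for many further activations, including GELU, SiLU, Mish and every non-polynomial entire function.

**Our technique.** The key lemma of [BKR24] says that if $x_1,\dots,x_m$ are fixed numbers with distinct nonzero absolute values, then $\mathbf a(\gamma x_1),\dots,\mathbf a(\gamma x_m)$ are linearly independent over $\mathbb Q$ for most $\gamma$. With a shared weight, the $x_i$ themselves move with $\gamma$.

We prove that they can nevertheless be frozen. The pre-activations of a finite network, as well as those of a fixed point, solve a system $x=\gamma(M\mathbf a(x)+e)$. Along a curve of solutions, this system bounds a transcendence degree from above, and Ax's theorem [Ax71] bounds it from below. The two bounds coincide. This forces every integer relation among the features to persist when all pre-activations are scaled by a common factor, which the argument of [BKR24] rules out.

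Transcendence theory was applied to MPNNs by Khalife and Basu [KB23] and in [KL26]. Using Ax's theorem in place of Schanuel's conjecture at a generic parameter is a known idea in model theory; see [BKW10].

**Extensions and related work.** Two earlier results on fixed points are close to ours. Scarselli et al. [SGT+09b] proved an approximation theorem for contractive networks, with a transition function chosen to suit the target. Golubitsky, Stewart and Török [GST05] proved that equalities between nodes at a hyperbolic equilibrium form an equitable partition, provided they survive all small perturbations of the update functions. We fix the update function in advance and vary one scalar.

Rosenbluth and Grohe [RG25] attain the WL bound with recurrent ReLU networks with rational weights. Their networks use several channels and receive the size of the graph as input.

We also extend Theorem 1.1 to the folklore higher-order WL tests, for which [BKR24] asks for an efficient architecture. For order two, Hordan, Amir and Dym [HAD24] obtained one-dimensional features at finite depth, with separate parameters in each layer, building on the matrix products of Maron et al. [MBSL19]. We obtain the stable coloring as a fixed point, with one parameter in total.

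## 2 Preliminaries

Graphs $G=\langle V,E,\ell\rangle$ are finite, simple and undirected, with labels $\ell\colon V\to\mathbb N=\{0,1,\dots\}$. A graph is *unlabeled* if $\ell\equiv0$. We write $N[v]=N(v)\cup\{v\}$ and use double braces for multisets. The field of real algebraic numbers is denoted by $\mathbb A$. Scalar functions act on vectors coordinate-wise.

**Weisfeiler–Leman test.** Put $\phi^{(0)}=\ell$ and
$$\phi^{(t+1)}(v)=\big(\phi^{(t)}(v),\{\!\{\phi^{(t)}(w)\mid w\in N(v)\}\!\}\big).$$
The *stable label* $\phi^{(\infty)}(v)$ is the sequence of all $\phi^{(t)}(v)$. The test distinguishes two graphs if their multisets of labels differ in some round. Since the induced partitions eventually stop refining, this happens exactly when their multisets of stable labels differ.

We will use closed neighborhoods, through the equivalence
$$\phi^{(t+1)}(u)=\phi^{(t+1)}(v)\iff \ell(u)=\ell(v)\ \text{ and }\ \{\!\{\phi^{(t)}(w)\mid w\in N[u]\}\!\}=\{\!\{\phi^{(t)}(w)\mid w\in N[v]\}\!\}.\tag{1}$$
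The forward implication is immediate. Conversely, the right side implies the same equality of multisets for each $\phi^{(s)}$ with $s\le t$. If $\phi^{(s)}(u)=\phi^{(s)}(v)$, removing one copy of this label from both multisets gives $\phi^{(s+1)}(u)=\phi^{(s+1)}(v)$. Induction on $s$ proves (1).

**MPNNs.** A limit can forget its initial condition, so we feed the labels into every layer. Let $p_0=1$ and let $p_1,p_2,\dots$ be the odd primes. The network $\mathcal M_\gamma$ is given by
$$f^{(0)}(v)=\sqrt{p_{\ell(v)}},\qquad x^{(t+1)}(v)=\gamma\Big(\sqrt2\,\ell(v)+\sum_{w\in N[v]}f^{(t)}(w)\Big),\qquad f^{(t+1)}=\mathbf a\big(x^{(t+1)}\big).\tag{2}$$
On unlabeled graphs, this is the network from the introduction. We write $f^{(\infty)}$ and $x^{(\infty)}$ for the limits, when they exist. The *output* at depth $T\in\mathbb N\cup\{\infty\}$ is $\sum_v f^{(T)}(v)$. By induction, $\phi^{(T)}(v)$ determines $f^{(T)}(v)$ for finite $T$, and hence also for $T=\infty$.

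Following the invariant used in [BKR24], we call $\mathcal M_\gamma$ *faithful on $G$ at depth $T$* if:

- $f^{(T)}(u)=f^{(T)}(v)\iff\phi^{(T)}(u)=\phi^{(T)}(v)$ for all $u,v\in V$;
- the distinct values of $f^{(T)}$ are linearly independent over $\mathbb Q$.

If this holds on the disjoint union of two graphs, then their outputs agree exactly when their multisets of labels $\phi^{(T)}$ agree. Indeed, the difference of the outputs is an integer combination of distinct features, whose coefficients are the differences of multiplicities.

**Admissible activation functions.** An analytic non-polynomial function $\mathbf a\colon\mathbb R\to\mathbb R$ is *admissible* if
$$P\big(\alpha(x),\beta(\mathbf a(x))\big)=0\qquad\text{for all }x\in\mathbb R,\tag{3}$$
where $P$ is a nonzero complex polynomial and:

- $\alpha(z)$ is $z$ or $e^{\kappa z}$, and $\beta(z)$ is $z$ or $e^{\kappa'z}$, with $\kappa,\kappa'\in\mathbb C\setminus\{0\}$;
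- at least one of $\alpha,\beta$ is an exponential.

Here are some examples.

| $\alpha$ | $\beta$ | Activations | Sample identity for $y=\mathbf a(x)$ |
|---|---|---|---|
| identity | exponential | arctan, arsinh | $(1-ix)e^{2iy}=1+ix$ |
| exponential | identity | sigmoid, tanh, exp, sine | $(1+e^x)y=e^x$ |
| exponential | exponential | softplus, $\log\cosh$ | $e^y=1+e^x$ |

Call $x\in\mathbb R^m$ *separated* if $|x_1|,\dots,|x_m|$ are nonzero and distinct. The next fact is contained in the proof of the key lemma of [BKR24]. We recall the argument.

**Proposition 2.1.** *Let $\mathbf a$ be analytic and non-polynomial, let $x$ be separated, and let $\lambda\in\mathbb R^m\setminus\{0\}$. Then $s\mapsto\sum_i\lambda_i\mathbf a(sx_i)$ is not constant.*

*Proof.* Otherwise $\mathbf a^{(k)}(0)\sum_i\lambda_ix_i^k=0$ for all $k\ge1$. The first factor is nonzero for infinitely many $k$. The second is nonzero for all large $k$, because the nonzero term with the largest $|x_i|$ dominates. ∎

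**Functional transcendence.** Complex-valued analytic functions on an open interval form an integral domain, and we work in its field of fractions. For a tuple $z$ of such functions, let $\operatorname{td}(z)$ be the transcendence degree of $\mathbb C(z)$ over $\mathbb C$. Let $\operatorname{rk}(z)$ be the dimension of their $\mathbb Q$-span modulo constant functions. Clearly,
$$\operatorname{td}(z)\le\operatorname{rk}(z),\qquad \operatorname{td}(e^z)\le\operatorname{rk}(z).$$

**Theorem 2.2** (Ax [Ax71, Theorem 3]). *If $\operatorname{rk}(z)\ge1$, then $\operatorname{td}(z,e^z)\ge\operatorname{rk}(z)+1$.*

We also use a standard consequence of stratification [BM88, §2]: the common zero set of finitely many real analytic functions on an open subset of $\mathbb R^n$ is a countable union of connected analytic submanifolds.

## 3 Proof of the main result

We prove the following general form of Theorem 1.1.

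**Theorem 3.1.** *For every admissible $\mathbf a$ there is a countable set $\mathrm{BAD}$ with the following property. For every $\gamma\in(0,\infty)\setminus\mathrm{BAD}$ and every labeled graph $G$, the network $\mathcal M_\gamma$ is faithful on $G$ at every finite depth. If its features on $G$ converge to positive limits, it is also faithful at depth $\infty$.*

Theorem 1.1 follows. For the sigmoid, the update is monotone and $f^{(1)}<1\le f^{(0)}$. Thus the features decrease to a limit, and $f^{(\infty)}=\mathbf a(x^{(\infty)})>0$. We then apply Theorem 3.1 to the disjoint union of the graphs being compared.

For tanh, positivity depends on the weight.

**Corollary 3.2.** *Let $\mathbf a=\tanh$ and $\gamma>0$. Let $G$ be connected and unlabeled, with adjacency matrix $A_G$, and let $\rho$ be the largest eigenvalue of $I+A_G$. If $\gamma\rho\le1$, all features tend to zero. If $\gamma\rho>1$ and $\gamma\notin\mathrm{BAD}$, then $\mathcal M_\gamma$ is faithful on $G$ at depth $\infty$.*

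*Proof.* As above, the features decrease to a fixed point $f\ge0$. Let $w>0$ be a Perron eigenvector of $I+A_G$. If $f\ne0$, the inequality $\tanh x<x$ for $x>0$ gives $\langle w,f\rangle<\gamma\rho\langle w,f\rangle$, so $\gamma\rho>1$.

Conversely, if $\gamma\rho>1$, then $\varepsilon w\le f^{(0)}$ and $\tanh(\gamma\rho\varepsilon w)\ge\varepsilon w$ for small $\varepsilon>0$. Monotonicity gives $f\ge\varepsilon w>0$, and Theorem 3.1 applies. ∎

We derive Theorem 3.1 from a lemma that mentions neither graphs nor layers.

**Lemma 3.3.** *For every admissible $\mathbf a$ there is a countable set $\mathrm{BAD}$ with the following property. Let $\gamma\in(0,\infty)\setminus\mathrm{BAD}$, $m\ge1$, $M\in\mathbb Z^{m\times m}$ and $e\in\mathbb A^m$. If $x\in\mathbb R^m$ is a separated solution of*
$$x=\gamma\big(M\mathbf a(x)+e\big),\tag{4}$$
*then $\sum_i\lambda_i\mathbf a(x_i)\notin\mathbb A$ for every nonzero $\lambda\in\mathbb Z^m$.*

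*Proof of Theorem 3.1.* Fix a positive $\gamma\notin\mathrm{BAD}$ and a graph $G$.

*Finite depth.* Let $S_t$ be the set of all numbers $x^{(s)}(v)$ with $1\le s\le t$ and $v\in V$. List its elements as $x_1,\dots,x_m$. For each element, choose one pair $(s,v)$ that produces it and write down (2). This gives a system (4) with $M\ge0$ and $e\ge0$. Here $M_{ij}=0$ unless $x_j\in S_{t-1}$, and $e_i>0$ whenever row $i$ of $M$ is zero.

We show by induction on $t$ that $x$ is separated. It suffices to check that $x_i+x_j\neq0$ for all $i,j$, including $i=j$. If rows $i$ and $j$ are both zero, the sum is positive. Otherwise, $(x_i+x_j)/\gamma$ is an algebraic number plus a nontrivial integer combination of the numbers $\mathbf a(z)$, $z\in S_{t-1}$. This is nonzero by the induction hypothesis and Lemma 3.3.

Thus Lemma 3.3 applies to every $S_t$. In particular, $\mathbf a$ is injective on $S_t$. For $t\ge1$, it follows that $f^{(t)}(u)=f^{(t)}(v)$ if and only if
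$$\sum_{w\in N[u]}f^{(t-1)}(w)-\sum_{w\in N[v]}f^{(t-1)}(w)=\sqrt2\,\big(\ell(v)-\ell(u)\big).\tag{5}$$
Equation (5) holds exactly when $\ell(u)=\ell(v)$ and the two sums have the same multiset of terms. For $t\ge2$ this follows from Lemma 3.3. For $t=1$ it follows from the linear independence of $1,\sqrt2,\sqrt3,\sqrt5,\dots$ over $\mathbb Q$, which also gives faithfulness at depth $0$. Induction and (1) now give the first condition of faithfulness at every finite depth. Lemma 3.3 gives the second.

*Infinite depth.* Suppose that $f^{(\infty)}$ exists and is positive. The distinct values of $x^{(\infty)}$ are then positive, so they form a separated vector. Passing to the limit in (2) shows that this vector solves a system (4). By Lemma 3.3, $\mathbf a$ is injective on these values, and no nontrivial integer combination of distinct limit features is algebraic.

If $f^{(\infty)}(u)=f^{(\infty)}(v)$, we therefore obtain (5) with $f^{(\infty)}$ in place of $f^{(t-1)}$. Hence $\ell(u)=\ell(v)$, and $N[u]$ and $N[v]$ carry the same multiset of limit features. By (1) and induction on $t$, nodes with equal limit features have equal labels $\phi^{(t)}$ for every $t$. The converse was noted in Section 2. ∎

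The next lemma is the main step towards Lemma 3.3. It replaces the motion of a solution with $\gamma$ by a simple scaling.

**Lemma 3.4.** *Let $\mathbf a$ be admissible, let $H\colon\mathbb R^m\to\mathbb R^m$ be affine, and let $J$ be an open interval. Suppose that $x\colon J\to\mathbb R^m$ is analytic and that, with $y=\mathbf a(x)$,*
$$x(\gamma)=\gamma H(y(\gamma))\qquad\text{for all }\gamma\in J.$$
*If $\lambda\in\mathbb Z^m$ and $\sum_i\lambda_iy_i$ is a constant $c$, then there is $\gamma_0\in J$ such that*
$$\sum_i\lambda_i\,\mathbf a\big(s\,x_i(\gamma_0)\big)=c\qquad\text{for all }s\in\mathbb R.$$
*If $\alpha$ is the identity, then $H$ may be any polynomial map, and in addition $\operatorname{td}(y)=\operatorname{rk}(y)$.*

*Proof of Lemma 3.3.* Fix $m,M,e$, a nonzero $\lambda\in\mathbb Z^m$, and $c\in\mathbb A$. Consider the pairs $(\gamma,x)$, with $\gamma>0$ and $x$ separated, that satisfy (4) and $\sum_i\lambda_i\mathbf a(x_i)=c$. They form the zero set of finitely many analytic functions on an open set. Hence they form a countable union of connected analytic submanifolds.

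The coordinate $\gamma$ is constant on each of these submanifolds. Otherwise its differential would be nonzero at some point, and the submanifold would contain an analytic arc parametrized by $\gamma$. Lemma 3.4, applied to this arc, would contradict Proposition 2.1.

So only countably many values of $\gamma$ occur. We let $\mathrm{BAD}$ be the union of these sets of values over the countably many choices of $(m,M,e,\lambda,c)$. ∎

*Proof of Lemma 3.4.* If $x$ is constant, then so is $y$, and $x=\gamma H(y)$ forces $x=0$. The lemma is then trivial. Otherwise both $\operatorname{rk}(x)$ and $\operatorname{rk}(y)$ are at least $1$.

We regard $\gamma$ as the identity function on $J$, and put $X=\alpha(x)$ and $Y=\beta(y)$. Each $Y_i$ is algebraic over $\mathbb C(X_i)$. Indeed, if $X_i$ is constant, then so is $Y_i$. If not, $X_i$ is transcendental over $\mathbb C$, so $P(X_i,\cdot)$ is a nonzero polynomial, and it vanishes at $Y_i$ by (3).

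Let $\mathcal Z\subseteq\mathbb C^m$ be the Zariski closure of the arc $X(J)$.

**Step 1: $\alpha(s\,x(\gamma))\in\mathcal Z$ for all $s\in\mathbb R$ and $\gamma\in J$.** Let $F$ be a polynomial with $F(X)=0$. We must show that $F(\alpha(sx))=0$.

*Case 1: $\alpha$ is the identity.* Here $Y=e^{\kappa'y}$ is algebraic over $\mathbb C(x)\subseteq\mathbb C(\gamma,y)$. By Ax's theorem,
$$\operatorname{rk}(y)+1\le\operatorname{td}(y,Y)\le\operatorname{td}(\gamma,y)\le\operatorname{td}(y)+1\le\operatorname{rk}(y)+1.$$
So $\operatorname{td}(y)=\operatorname{rk}(y)$, and $\gamma$ is transcendental over $\mathbb C(y)$. The polynomial $F(\tau H(y))\in\mathbb C(y)[\tau]$ vanishes at $\tau=\gamma$, so it is the zero polynomial. Substituting $\tau=s\gamma$ gives $F(sx)=0$. This argument works for every polynomial map $H$.

In the remaining two cases $X=e^{\kappa x}$, and it suffices to prove:

(a) $\operatorname{td}(X)=\operatorname{rk}(x)$;

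(b) if a rational combination of the $x_i$ is constant, then it is zero.

To see why, take a basis $z_1,\dots,z_d$ of the additive group generated by the functions $x_i$. By (b), $d=\operatorname{rk}(x)$. Each $X_i$ is a Laurent monomial in $e^{\kappa z_1},\dots,e^{\kappa z_d}$, so these $d$ functions are algebraically independent by (a). Thus $F(X)$ is identically zero as a Laurent polynomial in them. Replacing each $e^{\kappa z_j}$ by $e^{\kappa sz_j}$ gives $F(e^{\kappa sx})=0$.

*Case 2: $\beta$ is the identity.* Now $y$ is algebraic over $\mathbb C(X)$, so $x=\gamma H(y)$ is algebraic over $\mathbb C(\gamma,X)$. By Ax's theorem,
$$\operatorname{rk}(x)+1\le\operatorname{td}(x,X)\le\operatorname{td}(\gamma,X)\le\operatorname{td}(X)+1\le\operatorname{rk}(x)+1.$$
This proves (a), and shows that $\gamma$ is transcendental over $\mathbb C(X)$. Suppose that $q\in\mathbb Q^m$ and $q\cdot x=\gamma\,(q\cdot H(y))$ is a nonzero constant. Then $\gamma\in\mathbb C(y)$, so $\gamma$ is algebraic over $\mathbb C(X)$. This contradiction proves (b).

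*Case 3: both $\alpha$ and $\beta$ are exponentials.* Write $H(y)=My+e$ and $r=\operatorname{rk}(\kappa x,\kappa'y)$. The pairs $(q,q')\in\mathbb Q^{2m}$ for which $\kappa\,q\cdot x+\kappa'q'\cdot y$ is constant form a space of dimension $2m-r$. Take a basis of this space as the rows of a matrix $[A\mid B]$. Then
$$\kappa Ax+\kappa'By=\omega$$
for a constant vector $\omega$. The pairs with $q'=0$ form a subspace of dimension $m-\operatorname{rk}(x)$, so
$$\operatorname{rank}B=m-r+\operatorname{rk}(x).$$
Substituting $x=\gamma(My+e)$, we obtain a linear system for $y$ over $\mathbb C(\gamma)$:
$$(\kappa'B+\gamma\kappa AM)\,y=\omega-\gamma\kappa Ae.\tag{6}$$
Let $k$ be the rank of its matrix over $\mathbb C(\gamma)$. Specializing the minors at $\gamma=0$ shows that $k\ge\operatorname{rank}B$. The system expresses $k$ coordinates of $y$ rationally through $\gamma$ and the other coordinates, so $\operatorname{td}(\gamma,y)\le1+m-k$. By Ax's theorem,
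$$r+1\le\operatorname{td}(x,y,X,Y)\le\operatorname{td}(\gamma,y)+\operatorname{td}(X)\le(1+m-k)+\operatorname{rk}(x)\le r+1.$$
Equality holds throughout. This gives (a), and also $k=\operatorname{rank}B$.

Since (6) has a solution in an extension of $\mathbb C(\gamma)$, its augmented matrix also has rank $k$. Specializing its minors at $\gamma=0$ gives $\operatorname{rank}[B\mid\omega]\le k=\operatorname{rank}B$. Hence $\omega$ lies in the column space of $B$.

Now let $q\in\mathbb Q^m$ be such that $q\cdot x$ is constant. Then $(q,0)=\eta[A\mid B]$ for some row vector $\eta$. As $\eta B=0$, we get $\kappa\,q\cdot x=\eta\omega=0$. This proves (b) and completes Step 1.

**Step 2: the relation extends from the arc to $\mathcal Z$.** Analytic functions on $J$ form an integral domain, so $\mathcal Z$ is irreducible. By the identity theorem, a polynomial that vanishes on a subarc of $X(J)$ vanishes on all of $\mathcal Z$.

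The singular points of $\mathcal Z$ form a proper Zariski closed subset. We can therefore choose $\gamma_0\in J$ so that $p=X(\gamma_0)$ is a smooth point. Let $\mathcal O$ be the ring of germs of holomorphic functions on $\mathcal Z$ at $p$. It is an integral domain containing the coordinate ring $\mathbb C[\mathcal Z]$.

Denote the coordinate functions by $Z_1,\dots,Z_m$. Since $\alpha$ is locally invertible, there are germs $\xi_i\in\mathcal O$ with $\alpha(\xi_i)=Z_i$ and $\xi_i(p)=x_i(\gamma_0)$. Extend $\mathbf a$ holomorphically near the points $x_i(\gamma_0)$; identity (3) persists there. Define
$$g=\sum_i\lambda_i\mathbf a(\xi_i)-c\in\mathcal O.$$
By assumption, $g$ vanishes on a subarc through $p$. We claim that $g=0$.

Each germ $w_i=\beta(\mathbf a(\xi_i))$ is algebraic over the function field $\mathbb C(\mathcal Z)$, by the argument used above for $Y_i$. If $\beta$ is the identity, put $h=g$. Otherwise put
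$$h=e^{\kappa'g}-1=e^{-\kappa'c}\prod_iw_i^{\lambda_i}-1.$$
In both cases, $h$ is algebraic over $\mathbb C(\mathcal Z)$ and vanishes on the subarc. If $h\ne0$, clearing denominators in its minimal polynomial gives
$$c_0+c_1h+\dots+c_nh^n=0,\qquad c_j\in\mathbb C[\mathcal Z],\quad c_0\ne0.$$
But then $c_0$ vanishes on a subarc, and hence on $\mathcal Z$, a contradiction. So $h=0$. Since $g$ is continuous and $g(p)=0$, we conclude that $g=0$.

Finally, by Step 1, the points $\alpha(s\,x(\gamma_0))$ lie in $\mathcal Z$. For $s$ near $1$ they are close to $p$, and $\xi_i$ takes the value $s\,x_i(\gamma_0)$ there. Hence $\sum_i\lambda_i\mathbf a(s\,x_i(\gamma_0))=c$ for $s$ near $1$. By analyticity, this holds for all real $s$. ∎

## 4 Other activation functions

With a separate weight in each layer, every analytic non-polynomial activation works at finite depth. We now show that this is false for a shared weight, and then give a remedy for a wide range of activations.

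**Activations for which every weight fails.** Consider the unlabeled graphs
$$G_1=K_1\sqcup K_5\sqcup K_5,\qquad G_2=K_2\sqcup K_3\sqcup K_6.$$
One round of the WL test distinguishes them. In both graphs, the clique sizes sum to $11$ and their cubes sum to $251$.

**Theorem 4.1.** *For each $T\in\{2,\infty\}$ there is a positive analytic non-polynomial function $\mathbf a\colon\mathbb R\to\mathbb R$ such that, for every $\gamma>0$, the outputs of $\mathcal M_\gamma$ on $G_1$ and $G_2$ at depth $T$ exist and are equal.*

*Proof.* First let $T=\infty$. The map $z\mapsto z+z^3$ is an analytic diffeomorphism of $\mathbb R$, so
$$\mathbf a(z+z^3)=1+z^2$$
defines an analytic function. It grows like $|x|^{2/3}$, so it is not a polynomial.

On $K_d$, the network iterates the map $f\mapsto\mathbf a(sf)$ with $s=\gamma d$, starting from $1$. If $f$ is a fixed point and $sf=z+z^3$, then $f=1+z^2$, which gives $z=s$. Thus the only fixed point is $1+s^2$. The map is increasing on $[1,1+s^2]$ and preserves this interval, so the features converge to $1+\gamma^2d^2$. Both outputs equal $11+251\gamma^2$.

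For $T=2$, we construct an even analytic function with
$$\mathbf a\big(x\,\mathbf a(x)\big)=2+x^2.\tag{7}$$
Then $f^{(2)}=2+\gamma^2d^2$ on $K_d$, and both outputs equal $22+251\gamma^2$. Such a function cannot be a polynomial: its degree $n$ would satisfy $n(n+1)=2$, but an even polynomial cannot have degree $1$.

We look for a series $h(t)=\sum_{k\ge1}h_kt^k$ with $h_1=1$ and
$$h(4t)=h(2t)\big(2+h(t)^2\big).\tag{8}$$
The linear terms agree. For $k\ge2$, equation (8) reads
$$(4^k-2^{k+1})\,h_k=\sum_{\substack{i+j+l=k\\ i,j,l\ge1}}2^ih_ih_jh_l.$$
By induction, $h_k=0$ for even $k$ and $0\le h_k\le1$ for all $k$. For the upper bound, we use
$$\sum_{i=1}^{k-2}(k-1-i)2^i\le2^k\le4^k-2^{k+1}.$$
So $h$ converges in the unit disk. Equation (8) extends it from any disk centered at $0$ to one of twice the radius, so $h$ is entire. On $\mathbb R$ it is odd and satisfies $h'\ge1$, so it is an analytic diffeomorphism of $\mathbb R$.

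Define $\mathbf a$ by $\mathbf a(h(2t))=2+h(t)^2$. This function is positive, even and analytic. For $x=h(2t)$, equation (8) gives $x\,\mathbf a(x)=h(4t)$. Therefore $\mathbf a(x\,\mathbf a(x))=2+h(2t)^2$, which is (7). ∎

The first activation satisfies $\mathbf a(x)^3-\mathbf a(x)^2=x^2$. Hence Theorem 3.1 becomes false if we allow both $\alpha$ and $\beta$ in (3) to be the identity.

**A shared bias.** When $\mathbf a(b)\ne0$, define
$$\mathbf a_b(x)=\frac{\mathbf a(b+x)}{\mathbf a(b)}.$$
Up to normalization, using $\mathbf a_b$ means adding the same bias $b$ in every layer.

**Theorem 4.2.** *Let $\mathbf a\colon\mathbb R\to\mathbb R$ be analytic, and suppose that one of the following holds:*

1. *$\mathbf a$ extends to an entire function that is not a polynomial;*
2. *$\mathbf a$ satisfies no nontrivial algebraic differential equation;*
3. *$\mathbf a^{(j)}(b)/\mathbf a(b)\to1$ as $b\to-\infty$, for every $j$.*

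*Then, for all but countably many $b$, the following holds for all but countably many $\gamma>0$. With activation $\mathbf a_b$, the network $\mathcal M_\gamma$ is faithful on every graph at every finite depth. It also converges, and is faithful at depth $\infty$, on every graph whose maximum degree $\Delta$ satisfies $\gamma(\Delta+1)\sup|\mathbf a_b'|<1$.*

The first condition covers GELU and the error function. The third covers SiLU and Mish, which have the form $x\sum_{n\ge1}c_ne^{nx}$ with $c_1=1$ for sufficiently negative $x$.

*Proof.* Fix a graph $G$, a depth $1\le T\le\infty$, representatives $v_1,\dots,v_m$ of the classes of $\phi^{(T)}$, and a nonzero $\lambda\in\mathbb Z^m$. For an analytic activation $g$ with $g(0)=1$, put
$$D_g(\gamma)=\sum_i\lambda_if^{(T)}(v_i).$$

For finite $T$, this function is analytic on $\mathbb R$. For $T=\infty$ and small $|\gamma|$, the update is a contraction of a fixed large cube containing $f^{(0)}$. So the limit exists, is close to the all-ones vector, and is analytic in $\gamma$ by the implicit function theorem. If $g'$ is bounded, the update contracts all of $\mathbb R^V$ in the maximum norm whenever $|\gamma|(\Delta+1)\sup|g'|<1$. In that case $D_g$ is analytic on this whole interval.

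In (2), the argument of the activation has a factor $\gamma$. Comparing Taylor coefficients recursively, we find that the coefficient of $\gamma^k$ in $D_g$ is
$$Q_k\big(g'(0),\dots,g^{(k)}(0)\big),$$
where the polynomial $Q_k$ does not depend on $g$. Replacing $g(x)$ by $g(\mu x)$ has the same effect as replacing $\gamma$ by $\mu\gamma$. This gives the polynomial identity
$$Q_k(\mu z_1,\mu^2z_2,\dots,\mu^kz_k)=\mu^kQ_k(z_1,\dots,z_k).\tag{9}$$

By Theorem 3.1, $D_{\exp}$ does not vanish identically near $0$. So we can fix $k$ with $Q_k(1,\dots,1)\ne0$. The coefficient of $\gamma^k$ in $D_{\mathbf a_b}$ is
$$R(b)=Q_k\Big(\frac{\mathbf a'(b)}{\mathbf a(b)},\dots,\frac{\mathbf a^{(k)}(b)}{\mathbf a(b)}\Big).$$
By (9), $Q_k$ has total degree at most $k$, so $\mathbf a^kR$ is analytic on $\mathbb R$. We claim that it is not identically zero.

Under condition 1, we use the Wiman–Valiron theorem [Lai93, Theorem 3.2]. It provides complex numbers $b_n$ and $\mu_n\ne0$ such that $\mathbf a(b_n)\neq 0$ and
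$$\frac{\mathbf a^{(j)}(b_n)}{\mu_n^j\,\mathbf a(b_n)}\to1\qquad(1\le j\le k).$$
By (9), $R(b_n)/\mu_n^k\to Q_k(1,\dots,1)\ne0$. So the entire function $\mathbf a^kR$ is nonzero, and it cannot vanish on all of $\mathbb R$. Under condition 2, the identity $\mathbf a^kR=0$ would be a nontrivial algebraic differential equation. Under condition 3, $R(b)\to Q_k(1,\dots,1)$ as $b\to-\infty$. This proves the claim.

Now discard the real zeros of $\mathbf a$ and of $\mathbf a^kR$, for all the countably many choices of $(G,T,\lambda)$. For any remaining $b$, each $D_{\mathbf a_b}$ is a nonzero analytic function on the relevant interval, so it has countably many zeros. For $\gamma$ outside all these zero sets, the numbers $f^{(T)}(v_i)$ are linearly independent over $\mathbb Q$, and in particular distinct. This is faithfulness. ∎

## 5 Higher-order MPNNs and WL tests

Fix $k\ge2$. Label each tuple $\mathbf v\in V^k$ by a number $\widehat\ell(\mathbf v)\in\mathbb N$ that encodes its isomorphism type. Let $\mathbf v[j\leftarrow w]$ be the tuple obtained by replacing its $j$th entry with $w$. The *folklore $k$-order WL test* starts from $\phi^{(0)}=\widehat\ell$ and sets
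$$\phi^{(t+1)}(\mathbf v)=\Big(\phi^{(t)}(\mathbf v),\big\{\!\!\big\{\big(\phi^{(t)}(\mathbf v[1\leftarrow w]),\dots,\phi^{(t)}(\mathbf v[k\leftarrow w])\big)\mid w\in V\big\}\!\!\big\}\Big).$$
Stable labels are defined as before.

We use the activation $\mathbf a(x)=\frac12+\frac1\pi\arctan x$. It is admissible with $\alpha$ the identity, because $(1-ix)e^{2\pi i\mathbf a(x)}=-(1+ix)$. The network starts from $f^{(0)}\equiv1$ and repeats the update
$$f^{(t+1)}(\mathbf v)=\mathbf a\Big(\gamma\,\widehat\ell(\mathbf v)+\gamma\sum_{w\in V}\prod_{j=1}^kf^{(t)}(\mathbf v[j\leftarrow w])^{2^{j-1}}\Big).$$
For $k=2$ and $n$ nodes, the state is a single $n\times n$ matrix $F$. The update is
$$F\mapsto\mathbf a\big(\gamma(\widehat\ell+(F\circ F)F)\big),$$
where $\circ$ is the entrywise product. It stores $O(n^2)$ real numbers and performs one matrix multiplication per iteration.

**Theorem 5.1.** *For all but countably many $\gamma>0$, the following holds for all $k\ge2$ and all graphs. The features converge. Two tuples have the same limit if and only if they have the same stable label. Two graphs have the same sum of limits if and only if the folklore $k$-order WL test does not distinguish them.*

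*Proof.* We first strengthen Lemma 3.3 for this activation. Let $H$ be a polynomial map with integer coefficients. Consider an analytic arc of separated solutions of $x=\gamma H(\mathbf a(x))$, parametrized by $\gamma$, and put $y=\mathbf a(x)$. Lemma 3.4 and Proposition 2.1 give $\operatorname{rk}(y)=m$. The last assertion of Lemma 3.4 then gives $\operatorname{td}(y)=m$, so no nonzero polynomial vanishes identically at $y$.

We repeat the proof of Lemma 3.3, replacing the linear relation by a nonzero integer polynomial. It shows that for $\gamma$ outside one countable set, for every such $H$ and every separated solution $x$, the numbers $\mathbf a(x_i)$ are *algebraically* independent over $\mathbb Q$.

Fix such a $\gamma$. The update is monotone on nonnegative features and $0<\mathbf a<1$, so the features decrease to positive limits. Run the network on two graphs, and let $y_1,\dots,y_m$ be the distinct limits occurring in either graph. Since $\mathbf a$ is injective, each $y_i$ has a unique pre-activation $x_i$. These are positive and distinct, and they solve a system of the above form. Hence $y_1,\dots,y_m$ are algebraically independent.

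The limit pre-activation of a tuple $\mathbf v$, divided by $\gamma$, is an integer polynomial in $y_1,\dots,y_m$. By independence, its value determines this polynomial. The constant term is $\widehat\ell(\mathbf v)$, and each node $w$ contributes a monomial
$$y_{i_1}\,y_{i_2}^2\cdots y_{i_k}^{2^{k-1}},\qquad y_{i_j}=f^{(\infty)}(\mathbf v[j\leftarrow w]).$$
The binary expansions of the exponents recover $(i_1,\dots,i_k)$. Thus $f^{(\infty)}(\mathbf v)$ determines $\widehat\ell(\mathbf v)$ and the multiset of the tuples $(f^{(\infty)}(\mathbf v[j\leftarrow w]))_{j=1}^k$ over $w\in V$. By induction, it determines every $\phi^{(t)}(\mathbf v)$.

Conversely, $\phi^{(t)}(\mathbf v)$ determines $f^{(t)}(\mathbf v)$, so the stable label determines the limit. The statement about sums follows from the linear independence of the $y_i$ over $\mathbb Q$. ∎

## 6 Conclusion and future work

A single sigmoid neuron with a single generic weight, run to equilibrium, has the full distinguishing power of the WL test on all graphs. Neither its weight nor a number of layers has to be chosen according to the size of the input. At the same time, weight sharing makes the choice of activation matter in a way that it does not for independent layers.

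Our results concern exact real arithmetic, and they do not name a good value of $\gamma$. It would be interesting to prove unconditionally that a specific weight, such as $\gamma=1$, works for the sigmoid at infinite depth.

Two questions about activations also remain. The counterexamples in Theorem 4.1 concern the sum of the features. Is there an analytic non-polynomial activation with positive limits for which two WL-distinct *nodes* have the same limit for every $\gamma$? In the other direction, polynomial activations cannot match the WL test at a fixed depth [KB23]. Can they do so at equilibrium?

## References

[AGA+23] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

[Ax71] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268, 1971.

[BKR24] C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, February 2024.

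[BKW10] M. Bays, J. Kirby, A. J. Wilkie. A Schanuel property for exponentially transcendental powers. *Bulletin of the London Mathematical Society* 42, 2010.

[BM88] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67, 5–42, 1988.

[GCZ+20] F. Gu, H. Chang, W. Zhu, S. Sojoudi, L. El Ghaoui. Implicit graph neural networks. *NeurIPS*, 2020.

[GST05] M. Golubitsky, I. Stewart, A. Török. Patterns of synchrony in coupled cell networks with multiple arrows. *SIAM Journal on Applied Dynamical Systems* 4, 78–100, 2005.

[HAD24] S. Hordan, T. Amir, N. Dym. Weisfeiler Leman for Euclidean equivariant machine learning. *ICML*, 2024.

[KB23] S. Khalife, A. Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.

[KL26] D. Kojelis, C. Lutz. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993, 2026.

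[Lai93] I. Laine. *Nevanlinna Theory and Complex Differential Equations*. De Gruyter, 1993.

[MBSL19] H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.

[MRF+19] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, M. Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.

[OS20] K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.

[RG25] E. Rosenbluth, M. Grohe. Repetition makes perfect: recurrent graph neural networks match message-passing limit. Preprint, 2025.

[SGT+09a] F. Scarselli, M. Gori, A. C. Tsoi, M. Hagenbuchner, G. Monfardini. The graph neural network model. *IEEE Transactions on Neural Networks* 20, 61–80, 2009.

[SGT+09b] F. Scarselli, M. Gori, A. C. Tsoi, M. Hagenbuchner, G. Monfardini. Computational capabilities of graph neural networks. *IEEE Transactions on Neural Networks* 20, 81–102, 2009.

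[XHLJ19] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
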